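\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\fopt}{\mathsf{fopt}}
\newcommand{\alg}{\mathsf{alg}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mech}[2]{\begin{center}\fbox{\begin{minipage}{0.93\textwidth}\underline{\textsc{#1}}\par #2\end{minipage}}\end{center}}

\title{Optimal Budget-Feasible Mechanisms with Many Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an additive buyer with one budget, Gravin, Jin, Lu and Zhang showed that the best truthful approximation ratios against the fractional optimum are $2$ for randomized and $3$ for deterministic mechanisms. We obtain the same two optimal ratios, in polynomial time, when the payment vector must lie in a polymatroid. This models any number of nested or earmarked budgets. We assume that each agent's cost is at most his smallest positive marginal in the budget function. The assumption is without loss of generality for one budget, and relaxing it by a factor $1+\varepsilon$ makes the ratio against the fractional optimum linear in the number of agents. We also obtain ratios $2$ and $3$, in pseudo-polynomial time, for several buyers with common values when each agent must be paid by a single eligible buyer and each eligible buyer can afford him. For equal budgets, this last result needs no assumption on the costs.
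\end{abstract}

\section{Introduction}

In budget-feasible procurement~\cite{S10}, each agent $i$ sells one item. The item has a public value $v_i$ to the buyer and a private cost $c_i$ to the agent. The buyer seeks a truthful mechanism that collects as much value as possible and pays at most $B$ in total. Gravin, Jin, Lu and Zhang~\cite{GJLZ} found the best ratios against the \textsf{Fractional Knapsack} optimum: $2$ for universally truthful randomized mechanisms and $3$ for deterministic ones. Their mechanisms first \emph{prune}, lowering all prices at a common value-per-price rate until the remaining agents exceed the budget by at most one item. They then post prices to these agents.

An organization seldom has a single pot of money. It may cap the spending of each team, of each department and of the whole. It may hold several grants, each of which can pay only certain workers, or receive its money in installments. In all these cases the payments $\mathbf p$ must satisfy
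\[
\sum_{i\in A}p_i\le f(A)\qquad\text{for every set $A$ of agents},
\]
where $f(A)$, the most money that can reach $A$, is a monotone submodular function. There is then no common rate and no single moment at which to stop pruning, and a factor lost at each budget could compound along the hierarchy. We ask how much the additional budgets cost.

\paragraph{Affordability.}
With one budget, the fractional benchmark is meaningful only after the agents with $c_i>B$ are removed. We need the corresponding condition for $f$. Call $\ell_i>0$ a \emph{ceiling} for agent $i$ if every marginal $f(F+i)-f(F)$ is either $0$ or at least $\ell_i$. Call the costs \emph{affordable} if $c_i\le \ell_i$ for all $i$. Here are three examples.
\begin{itemize}
\item \emph{One budget.} Here $f(A)=B$ for $A\neq\emptyset$, and $\ell_i=B$.
\item \emph{Earmarked funds.} Fund $j$ holds an arbitrary amount $B_j>0$, and agent $i$ may be paid from the funds in a set $\Gamma(i)$. Then $f(A)$ is the total amount in $\bigcup_{i\in A}\Gamma(i)$, and $\ell_i=\min_{j\in\Gamma(i)}B_j$.
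\item \emph{Hierarchies and networks.} Money flows from a source to the agents through a network whose capacities are integer multiples of $B$. Then $f(A)$ is the maximum flow into $A$, and $\ell_i=B$. Trees give nested budgets of any depth.
\end{itemize}

\paragraph{Our Results.}
For affordable costs, the additional budgets cost nothing.
\begin{enumerate}
\item For every monotone submodular $f$, there is a deterministic $3$-approximation and a universally truthful $2$-approximation to the fractional optimum on affordable costs (Theorems~\ref{thm:det} and~\ref{thm:rand}). Both run in polynomial time and respect every budget in every outcome. Both ratios are optimal, since they are so for one budget. The ratio $2$ is also optimal against the integral optimum~\cite{CGL11}.
\item With earmarked funds and affordable costs, the same ratios hold even if each winner must be paid from a single fund (Theorem~\ref{thm:buyers}). This is \textsf{Multiple Knapsack} with assignment restrictions. When the funds are equal, affordability is without loss of generality. The running time is pseudo-polynomial.
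\item The hypotheses cannot simply be dropped (Theorem~\ref{thm:limits}). The ratio against the fractional optimum becomes linear in the number of agents if costs may reach $(1+\varepsilon)\ell_i$, or if budgets may overlap arbitrarily. If an item's value may depend on who pays for it, no constant ratio is possible even against the integral optimum.
\end{enumerate}

\paragraph{Intuition behind the mechanisms.}
We lower prices at a common rate, but stop in different parts of the market at different times. A part is frozen as soon as the exit of one agent, its \emph{pivot}, could leave money unspent. The test does not look at whether that agent would actually exit, which keeps the mechanism truthful. Pruning thus cuts the market into blocks. The blocks can be priced separately, and their rates form a dual solution that bounds the fractional optimum.

A block still has many budgets. The second stage of~\cite{GJLZ} pays for its special item by lowering all other prices in proportion. This fails in a block, where money saved on one agent may be unable to reach the pivot. Our main lemma finds a feasible price vector with the following property: the pivot's price can move in one direction and all other prices in the opposite direction, at equal relative speeds, without violating any budget. A uniformly random point on this path collects at least half of the dual bound in expectation.

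\subsection{Related Work}

Singer~\cite{S10} introduced the model, and Chen, Gravin and Lu~\cite{CGL11} proved the lower bound of $2$ for universally truthful mechanisms. Anari, Goel and Nikzad~\cite{AGN14} obtained the ratio $e/(e-1)$ in large markets. The work closest to ours is~\cite{GJLZ}. We take from it the two-stage design, the form of the upper bound for a block, the acceptance probabilities to aim for, and the outline of the deterministic second stage. Amanatidis et al.~\cite{AKMST} reuse its pruning for divisible agents. Leonardi et al.~\cite{LMSZ17} place a matroid constraint on the \emph{winners}. All of these papers have one budget.

Neogi, Pashkovich and Swamy~\cite{NPS24} introduced budget-feasible design under general payment constraints, for valuations richer than ours. Wu, Liu and Li~\cite{WLL18} studied several buyers with separate budgets, without our affordability condition. To our knowledge, the ratios $2$ and $3$ were not known for any system of interacting budgets.

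Our pruning is a descending clock auction; see Balkanski et al.~\cite{BGGST22} for such auctions under one budget. Its freezing of sets at increasing rates resembles Fujishige's construction of the lexicographically optimal base of a polymatroid~\cite{F80}. The transfers along shortest paths in Section~\ref{sec:buyers} follow an idea of Barman, Krishnamurthy and Vaish~\cite{BKV18} from fair division.

\section{Preliminaries}

There are $n$ agents with public values $v_i>0$ and private costs $c_i\ge0$. For a vector $\mathbf y$ we write $y(A)=\sum_{i\in A}y_i$, and we write $A+i$ and $A-i$ for adding and removing one agent. The \emph{budget function} $f:2^{[n]}\to\R_+$ is monotone and submodular, with $f(\emptyset)=0$ and $f(i)>0$ for all $i$. Put $f(A\mid F)=f(A\cup F)-f(F)$ and
\[
P(f)=\{\mathbf p\in\R_+^n : p(A)\le f(A)\text{ for all }A\subseteq[n]\}.
\]
We are given a value oracle for $f$ and public ceilings $\ell_i$. Thus $f(i\mid F)>0$ implies $f(i\mid F)\ge\ell_i$.

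A deterministic mechanism maps bids $\mathbf b$ to a set $W$ of winners and payments $\mathbf p$, with losers paid nothing. It is \emph{budget-feasible} if always $\mathbf p\in P(f)$. By Myerson's characterization~\cite{M81}, it is truthful and individually rational exactly when each agent has a threshold, depending only on the other bids, such that he wins below it, loses above it, and is paid the threshold when he wins. A randomized mechanism is \emph{universally truthful} if it is a distribution over such mechanisms, and we require each of them to be budget-feasible. Let $\alg$ be the expected value of $v(W)$. Our benchmark is
\[
\fopt=\max\Big\{\sum_i v_ix_i : \mathbf x\in[0,1]^n,\ (c_ix_i)_{i\in[n]}\in P(f)\Big\}.
\]
It is at least the integral optimum $\opt$, in which $\mathbf x\in\{0,1\}^n$. A mechanism is an $\alpha$-approximation if $\alpha\cdot\alg\ge\fopt$.

Our mechanisms reject every bid above its ceiling. They are truthful and budget-feasible for all costs. If some costs are not affordable, the guarantees hold against the optimum over the remaining agents.

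We use two standard facts about a monotone submodular function $g$ on a set $C$.

\begin{fact}[\cite{E70}]\label{fact:ext}
Let $g(\emptyset)=0$, $\mathbf y\in P(g)$ and $\mathbf q\ge\mathbf y$. Every coordinatewise maximal $\mathbf z\in P(g)$ with $\mathbf y\le\mathbf z\le\mathbf q$ satisfies
\[
q(C)-z(C)=\max_{X\subseteq C}\big(q(X)-g(X)\big).
\]
Such a $\mathbf z$ can be found with $|C|$ submodular minimizations.
\end{fact}

\begin{fact}[\cite{F80,F05}]\label{fact:par}
Let $\mathbf w>0$. For each $t$, the function $X\mapsto g(X)-t\,w(X)$ has a unique inclusionwise smallest minimizer. These minimizers are nested and grow with $t$. They can be computed in polynomial time, together with the at most $|C|$ values of $t$ at which they change.
\end{fact}

\section{Composition of Mechanisms: Pruning into Blocks}\label{sec:prune}

The first stage maintains a set $S$ of active agents and a rate $r$. An active agent has price $\pi_i=v_i/r$, and a frozen agent keeps his last price. Let
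\[
h(X)=f(X)-v(X)/r,
\]
and let $M(U)$ be the smallest minimizer of $h$ among the subsets of $U$. We call $S$ \emph{full} if $h(S)\le h(X)$ for all $X\subseteq S$. By Fact~\ref{fact:ext}, this says that the active agents can absorb all of $f(S)$ at their current prices. Throughout, ties are broken by a fixed order.

\mech{Block-Pruning}{
Let $S=\{i: b_i\le\ell_i\}$ and $r=\min_{i\in[n]}v_i/f(i)$. While $S\ne\emptyset$, use the first rule that applies.
\begin{enumerate}
\item If $F=M(S)$ differs from $S$: freeze $C=S\setminus F$, name any $e\in C$ its pivot, and set $S\gets F$.
\item If some $e\in S$ has $\pi_e\le\ell_e$ and $f(e\mid F)>0$ for $F=M(S-e)$: freeze $C=S\setminus F$ with pivot $e$, and set $S\gets F$.
\item If some $i\in S$ has $\pi_i\le b_i$: discard the first such agent.
\item Increase $r$ continuously until one of Rules 1--3 applies.
\end{enumerate}}

Each frozen set $C$ is a \emph{block}. We attach to it the rate $r$ at which it was frozen, the set $T=C-e$, and the budget function $g(X)=f(X\mid F)$ for $X\subseteq C$. We also define
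\[
\sigma=\pi(C)-g(C),\qquad \Phi=g(C)+\pi(C)-c(C).
\]
A subscript $k$ refers to the $k$-th block frozen.

\begin{lemma}[Invariant]\label{lem:inv}
\textsc{Block-Pruning} runs in polynomial time. At all times $S$ is full and $b_i\le\pi_i$ for all $i\in S$. Rule 3 never changes $f(S)$.
\end{lemma}

\begin{proof}
Initially $\pi_i\ge f(i)\ge\ell_i\ge b_i$, so $h(S)-h(X)\le\sum_{i\in S\setminus X}(f(i)-\pi_i)\le0$ for $X\subseteq S$. Rules 1 and 2 replace $S$ by a minimizer of $h$, which is full.

Suppose that Rule 3 discards $i$, and let $F=M(S-i)$. We have $\pi_i\le b_i\le\ell_i$ and Rule 2 does not apply, so $f(i\mid F)=0$. By submodularity $f(S-i)=f(S)$. Hence
\[
h(S-i)=h(S)+\pi_i\le h(F+i)+\pi_i=h(F),
\]
and $S-i$ is full.

Now consider Rule 4. Rule 1 applies exactly when some proper subset of $S$ is a minimizer. By submodularity, Rule 2 applies to $e$ exactly when $\pi_e\le\ell_e$ and \emph{some} minimizer $F$ among the subsets of $S-e$ has $f(e\mid F)>0$. So each of Rules 1--3 applies on a closed set of rates. Rule 1 applies for large $r$, because $h(S)\to f(S)>0=h(\emptyset)$. There is therefore a first rate at which some rule applies. Before that rate, $S$ is the unique minimizer and $b_i<\pi_i$, so both invariants persist by continuity.

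Rules 1--3 shrink $S$, so there are at most $2n$ steps. Each takes polynomial time by Fact~\ref{fact:par}, applied to $S$ and to each $S-e$.
\end{proof}

In the second stage, each frozen agent $i$ receives at most one offer $o_i\le\pi_i$. He wins if $b_i\le o_i$, and is then paid $\min\{o_i,\ell_i\}$. The offer may depend on the blocks, on random coins, and on other agents' answers to earlier offers.

\begin{lemma}[Composability]\label{lem:comp}
For every outcome of the coins, \textsc{Block-Pruning} followed by such a second stage is truthful and individually rational.
\end{lemma}

\begin{proof}
Fix the other bids and consider the run with $b_i=0$. Agent $i$ is frozen at some price $\pi_i^0>0$. Let $o_i^0\le\pi_i^0$ be his offer, if he gets one. A bid $b_i\le\ell_i$ is consulted only to decide whether to discard $i$. So under such a bid, either $i$ is discarded, or the blocks and his offer are the same as under bid $0$. He is not discarded if $b_i<\pi_i^0$. Hence he wins when $b_i<\min\{o_i^0,\ell_i\}$ and loses when $b_i>\min\{o_i^0,\ell_i\}$, and this threshold is his payment. If he gets no offer under bid $0$, he never wins.
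\end{proof}

From now on, bids equal costs.

\begin{lemma}[Blocks]\label{lem:blocks}
The output of \textsc{Block-Pruning} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item In each block, $c_i\le\pi_i$ for all $i\in C$, and
\begin{align}
\pi(A)&\le g(A)&&\text{for all }A\subseteq T,\tag{B1}\\
\pi_e&\le g(e),\tag{B2}\\
\pi(X)-g(X)&\le\sigma&&\text{for all }X\subseteq C.\tag{B3}
\end{align}
In particular, $0\le\sigma\le\pi_e$.
\item If the payments in each block $C_k$ lie in $P(g_k)$ and nobody else is paid, then $\mathbf p\in P(f)$.
\item For affordable costs, $\fopt\le\sum_k r_k\Phi_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Property (a).} Lemma~\ref{lem:inv} gives $c_i\le\pi_i$. For $X\subseteq C$ we have $\pi(X)-g(X)=h(F)-h(F\cup X)$. So (B3) holds because $S=F\cup C$ was full. Under Rule 1, $F$ minimizes $h$ among all subsets of $S$, which gives (B1) and (B2). Under Rule 2, $F$ minimizes $h$ among the subsets of $S-e$, which gives (B1). In this case $g(e)$ is a positive marginal of $f$, so $g(e)\ge\ell_e\ge\pi_e$. Finally, (B3) with $X=\emptyset$ gives $\sigma\ge0$, and $\pi(T)\le g(T)\le g(C)$ gives $\sigma\le\pi_e$.

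\textbf{Property (b).} Fix $X\subseteq[n]$. Let $X_k=X\cap C_k$ and $Y_k=\bigcup_{j>k}X_j$, so that $Y_k\subseteq F_k$. Then
\[
p(X)\le\sum_k f(X_k\mid F_k)\le\sum_k f(X_k\mid Y_k)=f(Y_0)\le f(X).
\]

\textbf{Property (c).} Let $\rho_i$ be the rate at which agent $i$ is frozen or discarded. The quantity $f(S)$ falls by $g_k(C_k)$ when block $k$ is frozen, is unchanged by discards, and ends at $0$. Hence $f(\{i:\rho_i>t\})=\sum_{k:\,r_k>t}g_k(C_k)$ for all $t\ge0$. Let $\mathbf x$ attain $\fopt$. Then
\begin{equation}\label{eq:layer}
\sum_i\rho_ic_ix_i=\int_0^\infty\sum_{i:\,\rho_i>t}c_ix_i\,dt\le\int_0^\infty f(\{i:\rho_i>t\})\,dt=\sum_kr_k\,g_k(C_k).
\end{equation}
The remainder of $\fopt$ is $\sum_i(v_i-\rho_ic_i)x_i$. A discarded agent contributes at most $0$ to this sum, and an agent in $C_k$ contributes at most $r_k(\pi_i-c_i)$.
\end{proof}

Within a block, $v_i=r\pi_i$. For an $\alpha$-approximation it therefore suffices to find, in each block, offers whose accepted part lies in $P(g)$ and whose winners $W$ satisfy
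\begin{equation}\label{eq:goal}
\alpha\cdot\mathbb E[\pi(W)]\ge\Phi.
\end{equation}
The next two sections do this using only the properties in Lemma~\ref{lem:blocks}(a).

\section{Deterministic Mechanism}\label{sec:det}

\mech{Deterministic-Offers}{
Run \textsc{Block-Pruning}. Then, in each block:
\begin{enumerate}
\item If $\pi(T)\ge2\pi_e$, offer $\pi_i$ to each $i\in T$.
\item Otherwise, offer $\beta=\min\{\pi_e,\ 2\pi_e-\pi(T)\}$ to $e$.
\begin{enumerate}
\item If $e$ rejects, offer $\pi_i$ to each $i\in T$.
\item If $e$ accepts, take a maximal $\mathbf z\in P(g)$ with $z_e=\beta$ and $z_i\le\pi_i$ on $T$. Offer $z_i$ to each $i\in T$.
\end{enumerate}
\end{enumerate}}

\begin{theorem}\label{thm:det}
For every monotone submodular budget function, \textsc{Deterministic-Offers} is truthful, individually rational and budget-feasible, and runs in polynomial time. On affordable costs it is a $3$-approximation to $\fopt$.
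\end{theorem}

\begin{proof}
By (B2), paying $\beta$ to $e$ alone is feasible, so $\mathbf z$ exists. The other cases are feasible by (B1). Given Lemmas~\ref{lem:inv}--\ref{lem:blocks}, it remains to prove~\eqref{eq:goal} with $\alpha=3$. Since $\sigma\ge0$, we have $\Phi\le2\pi(C)-c(C)$.

\texttt{[Case 1].} All of $T$ accepts, and $\Phi\le2\pi_e+2\pi(T)\le3\pi(T)$.

\texttt{[Case 2a].} Here $\beta<c_e\le\pi_e$, so $\beta=2\pi_e-\pi(T)$. All of $T$ accepts, and $\Phi\le2\pi(C)-\beta=3\pi(T)$.

\texttt{[Case 2b].} Apply Fact~\ref{fact:ext} with $q_e=\beta$ and $q_i=\pi_i$ on $T$. Together with (B1) and (B3), it gives
\[
\pi(T)-z(T)=\max\{0,\ \sigma-\pi_e+\beta\}.
\]
If this is $0$, all of $C$ wins and $\Phi\le2\pi(C)$. Otherwise, let $U\subseteq T$ be the agents who accept. The others have $\pi_i-c_i<\pi_i-z_i$, so
\[
\Phi\le g(C)+\pi_e+\pi(U)+(\sigma-\pi_e+\beta)=\pi(C)+\beta+\pi(U)\le3\pi_e+\pi(U)\le 3\pi(W).\qedhere
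\]
\end{proof}

No deterministic mechanism has a ratio below $3$ against $\fopt$, even with one budget~\cite[Theorem~3]{GJLZ}.

\section{Main Result: Randomized Mechanism}\label{sec:rand}

The prices in a block exceed its total budget by $\sigma$. We remove this excess through discounts $d_i\in[0,\pi_i]$, and then shift the discounted prices by a common relative amount $u\in[-1,1]$. The pivot moves against everyone else. Writing $[y]_0^a=\min\{a,\max\{0,y\}\}$, define
\begin{equation}\label{eq:path}
p_e(u)=\big[\pi_e-d_e-u\pi_e\big]_0^{\pi_e},\qquad p_i(u)=\big[\pi_i-d_i+u\pi_i\big]_0^{\pi_i}\quad(i\in T).
\end{equation}
For uniform $u$, any discounts that sum to $\sigma$ collect enough value. The difficulty is to choose them so that the whole path respects all the budgets.

\begin{lemma}[Feasible Path]\label{lem:path}
If (B1)--(B3) hold, one can find in polynomial time discounts $d_i\in[0,\pi_i]$ with $d(C)=\sigma$ such that $\mathbf p(u)\in P(g)$ for every $u\in[-1,1]$.
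\end{lemma}

\begin{proof}
By (B1), a vector below $\boldsymbol\pi$ can violate only the budgets of sets that contain $e$. For $A\subseteq T$, let
\[
s(A)=\pi(A+e)-g(A+e)
\]
be the excess of such a set. The function $s$ is supermodular, and $s(A)\le s(T)=\sigma$ by (B3).

\medskip\noindent\textbf{Step 1: the discounts.} For $\lambda\in[0,1]$, let
\[
D(\lambda)=\max\Big\{0,\ \max_{A\subseteq T}\big(s(A)-\lambda\pi(A)\big)\Big\},\qquad\psi(\lambda)=\lambda\pi_e+D(\lambda).
\]
Both functions are continuous and piecewise linear. We have $D(0)=\sigma$. We also have $D(1)=0$, since $s(A)-\pi(A)=\pi_e-g(A+e)\le0$ by (B2). Thus $\psi(0)=\sigma$ and $\psi(1)=\pi_e\ge\sigma$. Fix $\lambda$ to be the \emph{largest} solution of $\psi(\lambda)=\sigma$ in $[0,1]$. Then $\psi>\sigma$ on $(\lambda,1]$.

Let $q_e=\pi_e$ and $q_i=(1-\lambda)\pi_i$ for $i\in T$. Take a maximal $\mathbf z\in P(g)$ with $z_e=\pi_e$ and $\mathbf z\le\mathbf q$, which exists by (B2). Define
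\[
d_e=\lambda\pi_e,\qquad d_i=q_i-z_i\quad(i\in T).
\]
By Fact~\ref{fact:ext} and (B1), $d(T)=D(\lambda)$. Hence $d(C)=\psi(\lambda)=\sigma$. Facts~\ref{fact:ext} and~\ref{fact:par} let us compute $D$, $\lambda$ and $\mathbf z$ in polynomial time. The constraint $z(A+e)\le g(A+e)$ can be written as
\begin{equation}\label{eq:z}
s(A)\le d(A)+\lambda\pi(A)\qquad\text{for all }A\subseteq T.
\end{equation}

\medskip\noindent\textbf{Step 2: the structure of the discounts.} We claim that
\begin{enumerate}[label=(\roman*)]
\item some $H\subseteq T$ with $\pi(H)\le\pi_e$ has $d_i=0$ for all $i\in T\setminus H$, and
\item $\boldsymbol\pi-\mathbf d\in P(g)$, that is, $s(A)\le d(A+e)$ for all $A\subseteq T$.
\end{enumerate}
If $D(\lambda)=0$, take $H=\emptyset$. Then $d_e=\sigma$ and both claims hold.

If $D(\lambda)>0$, then $\lambda<1$. Choose a set $H$ that attains the maximum in $D$ throughout some interval $[\lambda,\lambda+\delta]$ with $\delta>0$. On this interval $\psi$ has slope $\pi_e-\pi(H)$, which is positive by the choice of $\lambda$. By~\eqref{eq:z},
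\[
d(T)=D(\lambda)=s(H)-\lambda\pi(H)\le d(H).
\]
So $\mathbf d$ vanishes on $T\setminus H$, which proves (i). Moreover,~\eqref{eq:z} is an equality for $H$. Supermodularity and~\eqref{eq:z} for $A\cap H$ now give (ii):
\begin{align*}
s(A)&\le s(A\cup H)+s(A\cap H)-s(H)\\
&\le\sigma-d(H\setminus A)-\lambda\pi(H\setminus A)\ \le\ \sigma-d(T\setminus A)\ =\ d(A+e).
\end{align*}

\medskip\noindent\textbf{Step 3: the path.} Note that $\mathbf p(-\lambda)=\mathbf z$ and $\mathbf p(0)=\boldsymbol\pi-\mathbf d$, and that both lie in $P(g)$.
\begin{itemize}
\item \texttt{[When $u\le-\lambda$].} We have $\mathbf p(u)\le\mathbf z$.
\item \texttt{[When $-\lambda\le u\le0$].} No truncation occurs in~\eqref{eq:path}, so $\mathbf p(u)$ lies on the segment between $\mathbf z$ and $\boldsymbol\pi-\mathbf d$.
\item \texttt{[When $0\le u\le1-\lambda$].} Compare $\mathbf p(u)$ with $\mathbf p(0)$. The pivot's price has fallen by $u\pi_e$. The prices in $T\setminus H$ are still $\pi_i$, and those in $H$ have risen by at most $u\pi(H)\le u\pi_e$ in total. So no set containing $e$ is paid more than at $u=0$.
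\item \texttt{[When $u\ge1-\lambda$].} We have $p_e(u)=0$, so (B1) and the monotonicity of $g$ apply.\qedhere
\end{itemize}
\end{proof}

\mech{Randomized-Offers}{
\begin{enumerate}
\item Run \textsc{Block-Pruning}, and compute the discounts of Lemma~\ref{lem:path} in each block.
\item Draw $u$ uniformly from $[-1,1]$.
\item Offer $p_i(u)$ to every frozen agent $i$.
\end{enumerate}}

\begin{theorem}\label{thm:rand}
For every monotone submodular budget function, \textsc{Randomized-Offers} is universally truthful, individually rational and budget-feasible, and runs in polynomial time. On affordable costs it is a $2$-approximation to $\fopt$.
\end{theorem}

\begin{proof}
Given Lemmas~\ref{lem:inv}--\ref{lem:path}, it remains to prove~\eqref{eq:goal} with $\alpha=2$. Fix an agent $i$ in a block. Before truncation, his offer is uniform on $[-d_i,\,2\pi_i-d_i]$, whether or not he is the pivot. This interval contains $c_i$, since $0\le c_i\le\pi_i$. If the untruncated offer is at least $c_i$, then so is the truncated one. Hence $i$ wins with probability at least $(2\pi_i-d_i-c_i)/(2\pi_i)$, and
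\[
2\,\mathbb E[\pi(W)]\ge2\pi(C)-\sigma-c(C)=g(C)+\pi(C)-c(C)=\Phi.\qedhere
\]
\end{proof}

No universally truthful mechanism has a ratio below $2$, even against $\opt$ and with one budget~\cite[Theorem~4.2]{CGL11}.

The theorem also gives a bound for networks with arbitrary real capacities. Suppose that costs are at most $B$ and capacities are at least $kB$, for an integer $k\ge1$. Rounding the capacities down to multiples of $B$ keeps a $k/(k+1)$ fraction of each, and hence of $\fopt$. The ratio is then $2+2/k$, whatever the size or depth of the network.

\section{Several Buyers: One Payer per Agent}\label{sec:buyers}

Consider $m$ buyers with budgets $B_j>0$ and common values $v_i$. Agent $i$ is eligible for a nonempty set $\Gamma(i)$ of buyers, and $\ell_i=\min_{j\in\Gamma(i)}B_j$. We now require each winner to be paid in full by \emph{one} eligible buyer. The benchmark remains $\fopt$ for the earmarked-funds function $f$, which allows split payments. If all budgets equal $B$, an agent with $c_i>B$ cannot be hired at all, and we remove him as in the case of one budget.

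\begin{theorem}\label{thm:buyers}
With one payer per agent and costs $c_i\le\ell_i$, there is a deterministic truthful $3$-approximation and a universally truthful $2$-approximation to $\fopt$. Both are individually rational and respect every buyer's budget. For integer values, their running time is polynomial in the input size and $v([n])$.
\end{theorem}

We change the first stage so that each block belongs to one buyer. An \emph{assignment} gives each active agent to an eligible buyer, and $S_j$ denotes the set held by buyer $j$. At prices $\pi_i=v_i/r$, buyer $j$ is
\begin{itemize}[noitemsep]
\item \emph{covered} if $\pi(S_j)\ge B_j$, and \emph{strictly covered} if $\pi(S_j)>B_j$;
\item \emph{rich} if he is covered and $\pi(S_j-i)>B_j$ for every $i\in S_j$.
\end{itemize}
Draw an arc $j\to j'$ whenever $j'$ holds an agent who is eligible for $j$.

The procedure $\textsc{Pull}(j_0)$ repeats the following move while some rich buyer $j'\ne j_0$ is reachable from $j_0$. It takes the last arc $j\to j'$ of a shortest path from $j_0$ to $j'$, and moves from $j'$ to $j$ an agent who is eligible for $j$. Only rich buyers lose agents, so covered buyers stay covered and strictly covered buyers stay strictly covered. Buyer $j_0$ loses no agent.

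\begin{lemma}\label{lem:pull}
$\textsc{Pull}(j_0)$ stops after $O(nm^2)$ moves.
\end{lemma}

\begin{proof}
Let $\delta$ denote distance from $j_0$. Moving $i$ from $j'$ to $j$ can create only arcs $j''\to j$ with $j''\in\Gamma(i)$. Before the move, such a $j''$ was equal to $j'$ or had an arc to $j'$. So $\delta(j'')\ge\delta(j')-1=\delta(j)$, and no distance decreases. In particular, an unreachable buyer stays unreachable. Each move of $i$ takes him to a holder whose distance is smaller by one, while finite distances rise by at most $m^2$ in total. So each agent moves at most $m+m^2$ times.
\end{proof}

\mech{Buyer-Pruning}{
\begin{enumerate}
\setcounter{enumi}{-1}
\item Assign the agents with $b_i\le\ell_i$ so that as few buyers as possible are empty. Remove the empty buyers and all buyers reachable from them, and offer $\ell_i$ to each agent they hold. The other buyers and agents are active. Let $r=\min_iv_i/\max_jB_j$.
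\item Stop if no agent is active. Otherwise, for each active agent $i$ in turn, run $\textsc{Pull}(j)$ for his current holder $j$.
\begin{enumerate}
\item If $j$ is now rich, record the current assignment, with $i$ deleted, as $a^i$.
\item If not, freeze $j$ and all buyers reachable from $j$, together with their agents, and restart Step 1.
\end{enumerate}
\item Increase $r$ until some active agent has $\pi_i\le b_i$, or some active buyer is not strictly covered in some $a^i$. (This may hold at once.) If an agent has $\pi_i\le b_i$, discard the first such $i$ and adopt the assignment $a^i$. Return to Step 1.
\end{enumerate}}

\begin{proof}[Proof of Theorem~\ref{thm:buyers}]
\textbf{Step 0.} The assignment is found by maximum matching. Each removed buyer holds at most one agent, since otherwise shifting agents along a shortest path from an empty buyer would reduce the number of empty buyers. So the offers in Step 0 are feasible. They are all accepted, by a set of agents that we call $W_0$.

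\textbf{Invariants.} Every active buyer is covered. This holds at the initial rate, and Step 1 preserves it. Each $a^i$ covers all active buyers when it is recorded, and still does at the end of Step 2. So does the current assignment, which extends the last $a^i$ recorded. Next, active agents are eligible only for active buyers, because we remove and freeze only sets of buyers that are closed under reachability. Finally, $b_i\le\pi_i$ for all active agents.

\textbf{Termination.} Call a pass through Steps 1 and 2 \emph{quiet} if nobody is frozen or discarded. At most $n$ passes are not quiet. A quiet pass ends at a rate of the form $v(X)/B_j$. There are finitely many such rates, and at most $m\cdot v([n])$ for integer values.

After Step 1 of a quiet pass, every active buyer is strictly covered. Indeed, a buyer who never becomes strictly covered loses no agent, and would be frozen on the turn of any of his agents. So if a quiet pass does not raise $r$, then all assignments recorded in the next pass cover strictly, and that pass raises $r$ if it is quiet. Hence the procedure stops, and for integer values it makes $O(n+m\cdot v([n]))$ passes.

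\textbf{The upper bound.} Suppose that buyer $j$ is frozen at rate $r_j$ with agents $C_j$, and let $\Phi_j=B_j+\pi(C_j)-c(C_j)$. Define $\rho_i$ as before, with $\rho_i=0$ on $W_0$. If $\rho_i>t\ge0$, then every buyer in $\Gamma(i)$ is frozen at a rate above $t$. So $f(\{i:\rho_i>t\})\le\sum_{j:\,r_j>t}B_j$. The computation~\eqref{eq:layer} and the bound on the remainder that follows it yield
\[
\fopt\le v(W_0)+\sum_jr_j\Phi_j.
\]

\textbf{The offers.} It remains to achieve~\eqref{eq:goal} for each frozen buyer $j$ within his own budget. He is covered but not rich, so some $e\in C_j$ has $\pi(T)\le B_j$ for $T=C_j-e$.
\begin{itemize}
\item \texttt{[When $\pi_e\le B_j$].} Conditions (B1)--(B3) hold with $g(X)=B_j$ for $X\neq\emptyset$. We use the offers of Sections~\ref{sec:det} and~\ref{sec:rand}.
\item \texttt{[When $\pi_e>B_j$].} The deterministic mechanism offers $B_j$ to $e$. He accepts because $c_e\le\ell_e\le B_j$, and $\Phi_j\le B_j+\pi_e+\pi(T)\le3\pi_e$.

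The randomized mechanism sets $u^+=\max\{u,0\}$. It offers $(1-u^+)B_j$ to $e$ and $u^+\pi_i$ to each $i\in T$, which sum to at most $B_j$. Then
\[
2\,\mathbb E[\pi(W)]\ge\pi_e\Big(2-\frac{c_e}{B_j}\Big)+\sum_{i\in T}(\pi_i-c_i)\ge\pi_e+(B_j-c_e)+\pi(T)-c(T)=\Phi_j.
\]
\end{itemize}
Winners are paid $\min\{o_i,\ell_i\}$. A bid $b_i\le\ell_i$ is again consulted during pruning only to decide whether to discard $i$, so the proof of Lemma~\ref{lem:comp} applies.
\end{proof}

\section{Lower Bounds}

We now show what happens when each hypothesis is removed. The first two obstacles are integrality gaps, and the third is due to incentives.

\begin{theorem}\label{thm:limits}
The following hold for universally truthful, individually rational, budget-feasible mechanisms.
\begin{enumerate}[label=(\alph*)]
\item For any $\varepsilon>0$, if costs up to $(1+\varepsilon)\ell_i$ are allowed, no ratio below $n/(1+\varepsilon)$ against $\fopt$ is possible, even for a chain of nested budgets.
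\item If arbitrary groups of agents may each have a budget $B$, no ratio below $n$ against the fractional optimum is possible, even for costs at most $B$.
\item In the model of Section~\ref{sec:buyers}, if an item's value may depend on its payer, no constant ratio against $\opt$ is possible, even with equal budgets and no eligibility restrictions.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(a).} Let $K=1+1/\varepsilon$ and $f(A)=K^{\max A}$ for $A\ne\emptyset$. Thus the first $j$ agents share a budget of $K^j$. Then $\ell_i=K^i-K^{i-1}=K^i/(1+\varepsilon)$ is a ceiling. Take unit values and $c_i=K^i$. No two agents can be hired together, while $x_i=1/(1+\varepsilon)$ for all $i$ is feasible.

\textbf{(b).} Give every pair of agents a budget $B$. Take unit values and costs just above $B/2$. Only one agent can be hired, while the fractional optimum tends to $n$.

\textbf{(c).} Fix an integer $L\ge2$, and let $n$ be a large multiple of $L^{2L}$. For $k=1,\dots,L$ there are $nL^{-2k}$ buyers of type $k$. Each has budget $1$ and value $L^k$ for every item. Costs are independent copies of $L^{-X}$, where $X\in\{0,\dots,L\}$ and $\Pr[X\ge k]=L^{-k}$.

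Type $k$ can hire $nL^{-k}$ agents of cost $L^{-k}$, and $\Pr[X=k]\ge L^{-k}/2$. By the law of large numbers, $\mathbb E[\opt]\ge(1/2-o(1))\,nL$.

Now fix a deterministic truthful mechanism. Call a hire by type $k$ \emph{expensive} if its payment is at least $L^{1-k}$. Type $k$ can make at most $nL^{-k-1}$ expensive hires, so all expensive hires together are worth at most $n$. For the other hires, fix an agent and the costs of the others. This fixes his threshold $t$. If $t\ge1$, any hire of him is expensive. Otherwise, let $k\le L$ be largest with $t<L^{1-k}$. He wins with probability at most $\Pr[X\ge k]=L^{-k}$, and a hire of him that is not expensive is worth at most $L^k$. So these hires contribute at most $1$ per agent in expectation, and $\mathbb E[\alg]\le2n$.

The same bound holds for any distribution over such mechanisms. The ratio is therefore at least $L/4-o(1)$, and $L$ is arbitrary.
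\end{proof}

\section{Conclusion and Open Questions}

For affordable costs, the optimal ratios for one budget remain valid for every submodular system of budgets, and for several buyers who cannot split a payment.

Theorem~\ref{thm:limits}(a) rules out dropping affordability against $\fopt$, but says nothing about $\opt$. We do not know the best ratio against $\opt$ for nested budgets with unrestricted costs. We also do not know whether the ratio $2$ holds for buyers with unequal budgets when an agent may be too expensive for some of them. Finally, it would be good to attain the exact ratios of Theorem~\ref{thm:buyers} in polynomial time.

\begin{thebibliography}{BGG+22}

\bibitem[AGN14]{AGN14}
N.~Anari, G.~Goel, and A.~Nikzad. Mechanism design for crowdsourcing: An optimal $1-1/e$ competitive budget-feasible mechanism for large markets. In \emph{FOCS}, 2014.

\bibitem[AKM+23]{AKMST}
G.~Amanatidis, S.~Klumper, E.~Markakis, G.~Sch\"afer, and A.~Tsikiridis. Partial allocations in budget-feasible mechanism design: Bridging multiple levels of service and divisible agents. arXiv:2307.07385, 2023.

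\bibitem[BGG+22]{BGGST22}
E.~Balkanski, P.~Garimidi, V.~Gkatzelis, D.~Schoepflin, and X.~Tan. Deterministic budget-feasible clock auctions. In \emph{SODA}, 2022.

\bibitem[BKV18]{BKV18}
S.~Barman, S.~K. Krishnamurthy, and R.~Vaish. Finding fair and efficient allocations. In \emph{EC}, 2018.

\bibitem[CGL11]{CGL11}
N.~Chen, N.~Gravin, and P.~Lu. On the approximability of budget feasible mechanisms. In \emph{SODA}, 2011.

\bibitem[Edm70]{E70}
J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.

\bibitem[Fuj80]{F80}
S.~Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Math. Oper. Res.}, 5(2):186--196, 1980.

\bibitem[Fuj05]{F05}
S.~Fujishige. \emph{Submodular Functions and Optimization}. Elsevier, second edition, 2005.

\bibitem[GJLZ19]{GJLZ}
N.~Gravin, Y.~Jin, P.~Lu, and C.~Zhang. Optimal budget-feasible mechanisms for additive valuations. arXiv:1902.04635, 2019.

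\bibitem[LMSZ17]{LMSZ17}
S.~Leonardi, G.~Monaco, P.~Sankowski, and Q.~Zhang. Budget feasible mechanisms on matroids. In \emph{IPCO}, 2017.

\bibitem[Mye81]{M81}
R.~B. Myerson. Optimal auction design. \emph{Math. Oper. Res.}, 6(1):58--73, 1981.

\bibitem[NPS24]{NPS24}
R.~Neogi, K.~Pashkovich, and C.~Swamy. Budget-feasible mechanism design: Simpler, better mechanisms and general payment constraints. In \emph{ITCS}, pages 84:1--84:22, 2024.

\bibitem[Sin10]{S10}
Y.~Singer. Budget feasible mechanisms. In \emph{FOCS}, 2010.

\bibitem[WLL18]{WLL18}
W.~Wu, X.~Liu, and M.~Li. Budget-feasible procurement mechanisms in two-sided markets. In \emph{IJCAI}, 2018.

\end{thebibliography}

\end{document}
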